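# A dual Newton method for inverse quadratic eigenvalue problems with an iteration bound independent of the model order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite inverse quadratic eigenvalue problem asks for the model of order $n$ nearest to a given one among those having $k$ measured eigenpairs and positive semidefinite mass and stiffness. When no measured eigenvalue is zero, the dual Newton method of Bai, Chu, and Sun converges, and under constraint nondegeneracy it is eventually quadratic. We replace its line search by a path-following safeguard. Assume only that the measured vectors are linearly independent. After an initialization on matrices of order $k$, the new method reaches relative error $\varepsilon$ within $\lceil 34\sqrt k\,\ln(210\sqrt k/\varepsilon)\rceil$ iterations. This bound involves neither $n$ nor any condition number. Quadratic convergence under nondegeneracy is retained with explicit constants, and nondegeneracy is shown to hold whenever the updated pencil is regular. For banded analytical models with positive semidefinite mass and stiffness, a linearly convergent variant has total cost linear in $n$.

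**Key words.** inverse quadratic eigenvalue problem, model updating, semismooth Newton method, self-concordance, iteration complexity

**AMS subject classifications.** 65F18, 90C22, 90C51, 49M15

## 1. Introduction

We use the following conventions.

- $\mathcal S^n$ is the space of real symmetric matrices of order $n$, and $\mathcal S^n_+$ is its positive semidefinite cone.
- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, for matrices and for tuples of matrices.
- $\operatorname{sym}B:=(B+B^T)/2$. For $A\in\mathcal S^n$, $A_+$ is the projection of $A$ onto $\mathcal S^n_+$, and $A_-:=A_+-A$.
- Arithmetic is exact, and the constants in $O(\cdot)$ are absolute.

Let $M_a,C_a,K_a\in\mathcal S^n$ be the mass, damping, and stiffness matrices of a finite element model. Let $\Lambda\in\mathbb R^{k\times k}$ and $X\in\mathbb R^{n\times k}$, with $\operatorname{rank}X=k$, contain measured eigenvalues and eigenvectors in real form. Given weights $c_1,c_2>0$, the inverse quadratic eigenvalue problem (IQEP) is

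$$
\begin{array}{ll}
\min&\dfrac{c_1}2\|M-M_a\|^2+\dfrac{c_2}2\|C-C_a\|^2+\dfrac12\|K-K_a\|^2\\[1mm]
\text{s.t.}&MX\Lambda^2+CX\Lambda+KX=0,\quad M\succeq0,\quad C=C^T,\quad K\succeq0 .
\end{array}\tag{1.1}
$$

It has a unique solution $(\overline M,\overline C,\overline K)$. We call $\mathcal Q(\lambda):=\lambda^2\overline M+\lambda\overline C+\overline K$ the *updated pencil*. It is *regular* if $\det\mathcal Q(\lambda)\not\equiv0$. In applications $k$ is small, while $n$ grows as the mesh is refined.

Building on Qi and Sun [14], Bai, Chu, and Sun [2] applied a semismooth Newton method to the dual of (1.1). For nonsingular $\Lambda$ they proved global convergence. Their main theorem [2, Theorem 4.4] adds that the convergence is quadratic if the solution is constraint nondegenerate. It does not say when the quadratic phase begins, and it gives no rate for degenerate solutions. Yet the iteration counts reported in [2] do not grow between $n=100$ and $n=2000$. This suggests looking for a method whose iteration count is provably independent of $n$.

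The later work known to us does not provide such a bound with logarithmic dependence on the accuracy. Interior-point and alternating direction methods were applied to the IQEP in [10] and [1], and the general interior-point bound is $O(\sqrt n\log(1/\varepsilon))$ [13]. Dai, Diao, Liu, and Zhang [8] obtained a bound of the same order for a smoothing Newton method in symmetric cone programming. Song and Zhang [15] need $\widetilde O(\sqrt m)$ iterations for linear semidefinite programs with $m$ equations, but (1.1) has about $nk$ equations. Feng, Ding, and Li [9] prove quadratic convergence at certain degenerate solutions, and their results are local.

Closest in spirit is Nesterov's observation [12, Lemma 15] that, for linear semidefinite programs with a few low-rank constraints, the parameter of the dual barrier does not depend on the matrix order. It does not apply to (1.1), where the objective is quadratic in all entries and the number of constraints grows with $n$.

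We keep the Newton step of [2], replace the line search, and prove the following.

1. For all data in (1.1), the relative error in $(M,C,K)$ is at most $\varepsilon$ after $O(\sqrt k\log(2k/\varepsilon))$ iterations (Theorem 4.2). Nondegeneracy, strict complementarity, and nonsingularity of $\Lambda$ are not needed. Conditioning enters only an initialization on matrices of order $k$, and only logarithmically.
2. Under nondegeneracy the dual iterates converge Q-quadratically from an explicit index on (Theorem 4.4). Nondegeneracy holds whenever the updated pencil is regular (Proposition 4.3). It can therefore fail only if every complex number is an eigenvalue of the updated model.
3. If $M_a,K_a\succeq0$ and $M_a,C_a,K_a$ have half bandwidth $b$, a variant reaches the same accuracy in $O(nk^{7/2}(b+k)^2\log(2k/\varepsilon))$ operations after that initialization (Theorem 5.2). By comparison, one iteration in [2] uses dense spectral decompositions of order $n$.

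The safeguard uses the Chen–Harker–Kanzow–Smale smoothing of the projection [6], analyzed through self-concordance as in [8, 13]. The new ingredient is that every dual direction of (1.1) consists of matrices of rank at most $2k$. This bounds the speed of the smoothing path, although the solution itself may have full rank.

Section 2 gives two general estimates, and section 3 derives the dual problem and its smoothing. Section 4 contains the algorithm and the main theorems. Section 5 treats banded models, and section 6 concludes. The initialization is analyzed in Appendix A.

## 2. Preliminaries

Let $A\in\mathcal S^n$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $p_i$. For $H\in\mathcal S^n$ write $H_{ij}:=p_i^THp_j$. Put $\lambda^\pm:=\max\{\pm\lambda,0\}$ and define the linear operator $W_A$ by

$$
(W_AH)_{ij}:=\omega^0_{ij}H_{ij},\qquad \omega^0_{ij}:=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}\quad(0/0:=0).\tag{2.1}
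$$

This is the generalized Jacobian chosen in [2, (2.25)]. By Sun and Sun [16], the map $A\mapsto A_+$ is directionally differentiable. Its derivative along $H$ agrees with $W_AH$, except on the diagonal block belonging to $\ker A$. There it is the positive semidefinite part of the corresponding block of $H$.

We need the strong semismoothness proved in [16] with a constant free of $n$.

**Lemma 2.1.** *Let $A,\bar A\in\mathcal S^n$, and let every nonzero eigenvalue of $\bar A$ have modulus at least $\gamma>0$. Then*

$$
\|A_+-\bar A_+-W_A(A-\bar A)\|\le4\sqrt2\,\gamma^{-1}\|A-\bar A\|^2 .
$$

*Proof.* Let $R$ be the matrix on the left, and let $t:=\|A-\bar A\|$. Since $W_AA=A_+$,

$$
R_{ij}=-(1-\omega^0_{ij})(\bar A_+)_{ij}-\omega^0_{ij}(\bar A_-)_{ij}.\tag{2.2}
$$

The matrices $D_\pm:=A_\pm-\bar A_\pm$ satisfy $\|D_\pm\|\le t$ and $D_+D_-=-A_+\bar A_--\bar A_+A_-$. Hence

$$
(|\lambda_i|+|\lambda_j|)R_{ij}=(D_+D_-+D_-D_+)_{ij}.
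$$

With $\mathcal I:=\{i:|\lambda_i|<\gamma/2\}$, the part of $R$ outside $\mathcal I\times\mathcal I$ therefore has norm at most $4t^2/\gamma$.

The norm of a positive semidefinite matrix is at most its trace. By (2.2), the remaining block has norm at most

$$
\sum_{i\in\mathcal I}p_i^T(\bar A_++\bar A_-)p_i\le\gamma^{-1}\sum_{i\in\mathcal I}\|\bar Ap_i\|^2 .
$$

If $\bar Av=\mu v$ with $v\ne0$ and $i\in\mathcal I$, then $|\mu|\le2|\lambda_i-\mu|$. Thus $|v^T\bar Ap_i|\le2|v^T(A-\bar A)p_i|$. Summing the squares over an orthonormal eigenbasis of $\bar A$ bounds this block by $4t^2/\gamma$ as well. ∎

Let $f$ be a smooth function with positive definite Hessian on an open convex set $\mathcal D$. Put $\|d\|_w^2:=\langle d,\nabla^2f(w)d\rangle$, and let $\|\cdot\|_w^*$ be the dual norm. We call $f$ *self-concordant* if it tends to $+\infty$ at every boundary point of $\mathcal D$ and $|D^3f(w)[d,d,d]|\le2\|d\|_w^3$. Its *Newton decrement* is $\nu(w):=\|\nabla f(w)\|_w^*$. The following facts are in [13, Chapter 2] and [11, sections 5.1–5.2].

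- **(S1)** If $r:=\|w'-w\|_w<1$, then $w'\in\mathcal D$, $(1-r)\|d\|_w\le\|d\|_{w'}\le\|d\|_w/(1-r)$, and
$$\|\nabla f(w')-\nabla f(w)-\nabla^2f(w)(w'-w)\|_w^*\le r^2/(1-r).$$
- **(S2)** If $\nu:=\nu(w)<1$, then $f$ has a unique minimizer $w^*$, and $\|w-w^*\|_w\le\nu/(1-\nu)$. A full Newton step from $w$ gives a point with decrement at most $\nu^2/(1-\nu)^2$.
- **(S3)** The function $-\ln\det$ is self-concordant. Self-concordance is preserved by sums, addition of convex quadratics, injective affine substitutions, and convex conjugation.

The next definition collects what the path-following argument needs. A subscript $\tau$ on a norm or a decrement refers to the function $f_\tau$.

**Definition 2.2.** Let $f_\tau(w)$ be smooth in $(w,\tau)\in\mathcal D\times(0,\infty)$. Let $\xi$ be a locally Lipschitz, directionally differentiable map from $\mathcal D$ to a Euclidean space containing a point $\bar x$. The pair $(f_\tau,\xi)$ is *admissible for $\bar x$* if the following hold for all $w$, $d$, and $\tau$:

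- **(A1)** $f_\tau$ is self-concordant, and $\|d\|_{w,\tau}$ is nonincreasing in $\tau$;
- **(A2)** $\|\partial_\tau(\tau^2\nabla f_\tau(w))\|^*_{w,\tau}\le4\sqrt k\,\tau$;
- **(A3)** $\|\xi'(w;d)\|\le\sqrt2\,\tau\|d\|_{w,\tau}$;
- **(A4)** $\|\xi(w)-\bar x\|\le c\tau$ whenever $\nabla f_\tau(w)=0$, with $c$ independent of $w$ and $\tau$.

The constant $c$ may depend on $n$. It only identifies the limit of the path and does not enter the estimates. Put

$$
\eta:=\Big(1+\frac1{16\sqrt k}\Big)^{-1/2}\le\exp\Big(-\frac1{34\sqrt k}\Big).\tag{2.3}
$$

**Proposition 2.3.** *Let $(f_\tau,\xi)$ be admissible for $\bar x$, and let $\nu_\tau(w)\le1/4$. Let $w^+$ result from a full Newton step for $f_\tau$ at $w$. Then*

(i) $\nu_{\tau'}(w^+)\le1/4$ *for all* $\tau'\in[\eta\tau,\tau]$;

(ii) $\|\xi(w)-\bar x\|\le7\sqrt k\,\tau$.

*Proof.* By (S2), $\nu_\tau(w^+)\le1/9$. By (A1), the dual norm for $\tau'$ is at most the dual norm for any $t\ge\tau'$. Integrating (A2) over $[\tau',\tau]$ gives

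$$
\tau'^2\nu_{\tau'}(w^+)\le\tau^2/9+2\sqrt k\,(\tau^2-\tau'^2).
$$

Hence $\nu_{\tau'}(w^+)\le\frac{17}{16}\cdot\frac19+\frac18<\frac14$, which is (i).

Repeated use of (i) and (S2) shows that $f_t$ has a unique minimizer $w(t)$ for every $t\in(0,\tau]$. It is smooth in $t$ by the implicit function theorem. Differentiating $t^2\nabla f_t(w(t))=0$ and using (A2), we get $\|w'(t)\|_{w(t),t}\le4\sqrt k/t$. By (A3), the curve $\xi(w(t))$ has speed at most $4\sqrt{2k}$. By (A4) it tends to $\bar x$ as $t\downarrow0$, so

$$\|\xi(w(\tau))-\bar x\|\le4\sqrt{2k}\,\tau .$$

Next, $\|w-w(\tau)\|_{w,\tau}\le1/3$ by (S2). By (S1), this vector has local norm at most $1/2$ all along the segment from $w$ to $w(\tau)$. So (A3) gives $\|\xi(w)-\xi(w(\tau))\|\le\tau/\sqrt2$. Adding the two bounds proves (ii). ∎

## 3. Dual reformulations

We begin with the change of variables of [2], arranged to allow singular $\Lambda$ (compare [2, Appendix B]). Let $\ell:=\dim\ker\Lambda$ and $k_0:=k-\ell$. Let $Q$ be a product of at most $k$ Householder reflections whose first $\ell$ columns span $X\ker\Lambda$ and whose first $k$ columns span the range of $X$.

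Let $E$ consist of the first $k$ columns of $I_n$, and $E_0$ of the last $k_0$ columns of $E$. Then $X=QER$ with $R$ nonsingular, and

$$S:=R\Lambda R^{-1}=[\,0\ \ S_0\,],$$

where $S_0\in\mathbb R^{k\times k_0}$ has full column rank.

Rename $\sqrt{c_1}\,Q^TMQ$, $\sqrt{c_2}\,Q^TCQ$, and $Q^TKQ$ as $M$, $C$, and $K$. With $\alpha:=c_1^{-1/2}$ and $\beta:=c_2^{-1/2}$, the equation in (1.1) becomes

$$
\alpha MES^2+\beta CES+KE=0.\tag{3.1}
$$

Its first $\ell$ columns say that the first $\ell$ rows and columns of $K$ vanish. We identify such a $K$ with its remaining submatrix and put

$$
\mathcal X:=\mathcal S^n\times\mathcal S^n\times\mathcal S^{n-\ell},\qquad
\Omega:=\mathcal S^n_+\times\mathcal S^n\times\mathcal S^{n-\ell}_+ .
$$

For $x=(x_M,x_C,x_K)\in\mathcal X$ we call $x_M$ and $x_K$ the *cone components*. The other columns of (3.1) read

$$\mathcal Ax:=\alpha x_MESS_0+\beta x_CES_0+x_KE_0=0 .$$

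Let $a\in\mathcal X$ be the transformed analytical model, with the first $\ell$ rows and columns of its stiffness matrix deleted. Let $\mathcal L$ be the range of $\mathcal A^*$. Then (1.1) is equivalent to

$$
\min\{\tfrac12\|x-a\|^2:\ x\in\Omega\cap\mathcal L^\perp\}.\tag{3.2}
$$

We denote the solution by $\bar x$. Distances in $\mathcal X$ are the weighted distances of (1.1), and $\|a\|$ is at most the weighted norm of $(M_a,C_a,K_a)$. Relative errors are measured against $\|a\|$.

Let $\Pi$ be the projection onto $\Omega$. If $a=0$ or $\Lambda=0$, then $\bar x=\Pi(a)$. We exclude these trivial cases from now on.

Partition each component after the original index $k$ into a *leading*, an *off-diagonal*, and a *trailing* block. The trailing block has order $n-k$. For $Y\in\mathbb R^{n\times k_0}$,

$$
\mathcal A^*Y=\big(\alpha\operatorname{sym}(Y(ESS_0)^T),\ \beta\operatorname{sym}(Y(ES_0)^T),\ \operatorname{sym}(YE_0^T)\big),\tag{3.3}
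$$

where the first $\ell$ rows and columns of the last component are deleted. The leading blocks depend only on the first $k$ rows $Y_1$ of $Y$. With $Y_2$ denoting the other rows, the lower off-diagonal blocks are

$$
\tfrac12\big(\alpha Y_2(SS_0)^T,\ \beta Y_2S_0^T,\ Y_2\big).\tag{3.4}
$$

Thus $\mathcal L=\mathcal L_1\oplus\mathcal L_2$, where $\mathcal L_i$ is generated by $Y_i$. The trailing blocks vanish, so

$$
\operatorname{rank}d_M\le2k\quad\text{and}\quad\operatorname{rank}d_K\le2k\qquad\text{for all }d\in\mathcal L.\tag{3.5}
$$

As in [7] and [2, (1.7)], consider the triple of leading blocks

$$
\hat x:=\big(\alpha^{-1}I,\ -\beta^{-1}(S+S^T),\ S_0^TS_0\big).
$$

Completed by zero off-diagonal blocks and identity trailing blocks, it is an interior point of $\Omega$ that lies in $\mathcal L^\perp$. Define

$$
\chi:=\|\hat x\|\big/\min\{\alpha^{-1},\lambda_{\min}(S_0^TS_0)\}\ge1 .
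$$

This number depends only on $S$, $c_1$, and $c_2$.

We shall use a standard duality gap estimate. Suppose that $x=a'+h+z\in\Omega\cap\mathcal L^\perp$, where $a'\in\mathcal X$, $h\in\mathcal L$, $z_C=0$, and $z_M,z_K\succeq0$. If $x'$ solves (3.2) with data $a'$, then

$$\|x-x'\|^2\le\langle x-a',x-x'\rangle=\langle z,x-x'\rangle\le\langle z,x\rangle .$$

Since projections are nonexpansive,

$$
\|x-\bar x\|\le\|a'-a\|+\langle x,z\rangle^{1/2}.\tag{3.6}
$$

For $h\in\mathcal L$ put

$$
x(h):=\Pi(a+h),\qquad\theta(h):=\tfrac12\|x(h)\|^2,\qquad F(h):=\nabla\theta(h)=P_{\mathcal L}\,x(h),
$$

where $P_{\mathcal L}$ is the orthogonal projector onto $\mathcal L$. The dual problem is to minimize the convex function $\theta$ on $\mathcal L$. For nonsingular $\Lambda$ this is [2, (3.11)], up to a constant and a linear isomorphism of the variables.

If $h\in\mathcal L$ and $\Pi(h)=0$, then $h_C=0$ and $h_M,h_K\preceq0$. Orthogonality to the interior point above then forces $h=0$. By homogeneity and compactness, $\theta$ grows quadratically at infinity. Hence dual solutions $\bar h$ exist, and (3.6) gives $x(\bar h)=\bar x$ for each of them.

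We now smooth the dual. For $\tau>0$ let

$$
\phi_\tau(t):=\tfrac12\big(t+\sqrt{t^2+4\tau^2}\big),\qquad\Pi_\tau(x):=(\phi_\tau(x_M),\,x_C,\,\phi_\tau(x_K)).
$$

Let $\psi^*$ be the conjugate of $\psi(B):=\frac12\|B\|^2-\ln\det B$. Solving $B-B^{-1}=A$ shows that $\nabla\psi^*(A)=\phi_1(A)$ for every symmetric $A$. Define

$$
\Phi(x):=\psi^*(x_M)+\tfrac12\|x_C\|^2+\psi^*(x_K),\qquad f_\tau(h):=\Phi\big((a+h)/\tau\big),\quad h\in\mathcal L .
$$

Then $\tau^2\nabla f_\tau(h)=P_{\mathcal L}\Pi_\tau(a+h)$.

**Proposition 3.1.** *The pair $(f_\tau,x(\cdot))$ is admissible for $\bar x$.*

*Proof.* Self-concordance follows from (S3). Work in eigenbases of the two cone components of $a+h$. Sums below run over both components, with $i$ and $j$ in the same one. For an eigenvalue $\lambda_i$ put

$$s_i:=\sqrt{\lambda_i^2+4\tau^2},\qquad m_i:=(s_i+\lambda_i)/2,\qquad z_i:=(s_i-\lambda_i)/2 .$$

Then $m_iz_i=\tau^2$ and $m_i+z_i=s_i$, so $m_i\ge\tau^2/s_i$. The derivative of a matrix function is the Hadamard product with its divided differences [4, section V.3]. Therefore

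$$
\tau^2\|d\|^2_{h,\tau}=\|d_C\|^2+\sum\omega_{ij}d_{ij}^2,\qquad
\omega_{ij}=\frac{m_i+m_j}{s_i+s_j}\ge\frac{\tau^2}{s_is_j}.\tag{3.7}
$$

Here $\omega_{ij}\in(0,1)$ is the mean value of $\phi_\tau'$ between $\lambda_i$ and $\lambda_j$.

For each real $t$, with $s:=\sqrt{t^2+4\tau^2}$, we have $\phi'_\tau(t)/\tau^2=2/(s(s-t))$. This decreases in $\tau$, which proves (A1).

Since $\partial_\tau\phi_\tau(\lambda_i)=2\tau/s_i$, we have for $d\in\mathcal L$

$$
\langle\partial_\tau(\tau^2\nabla f_\tau(h)),d\rangle=2\tau\operatorname{tr}\tilde d ,
$$

where $\tilde d$ is the block diagonal matrix whose two blocks have entries $d_{ij}/\sqrt{s_is_j}$. It is congruent to $\operatorname{diag}(d_M,d_K)$, so its rank is at most $4k$ by (3.5). Also $\|\tilde d\|\le\|d\|_{h,\tau}$ by (3.7). Hence $|\operatorname{tr}\tilde d|\le2\sqrt k\,\|d\|_{h,\tau}$, which proves (A2).

The function $\phi_\tau'$ is positive, and it is at least $1/2$ on $[0,\infty)$. Thus $(\omega^0_{ij})^2\le\omega^0_{ij}\le2\omega_{ij}$, and $2\omega_{ij}=1$ when $\lambda_i=\lambda_j=0$. The directional derivative described after (2.1) now gives (A3).

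Finally, suppose $\nabla f_\tau(h)=0$. Then $x:=\Pi_\tau(a+h)$ is feasible, and (3.6) applies with $a'=a$ and $\langle x,z\rangle\le2n\tau^2$. Moreover $\|x-x(h)\|\le\sqrt{2n}\,\tau$, because $0\le\phi_\tau(t)-t^+\le\tau$. This proves (A4). ∎

To start the path, regard the elements of $\mathcal L_1$ as triples of leading blocks. Let $g$ be the function $\Phi$ formed with these small matrices and restricted to $\mathcal L_1$. It does not depend on $a$, and its definition involves only $S$, $c_1$, and $c_2$.

**Proposition 3.2.** *A point $h_c\in\mathcal L_1$ at which $g$ has decrement at most $1/9$ can be computed in $O(\sqrt k\log(2k\chi))$ Newton steps on matrices of order at most $k$. With $\tau_0:=10\|a\|$, it satisfies $\nu_{\tau_0}(\tau_0h_c)\le1/4$.*

The proof is in Appendix A.

## 4. Algorithm and convergence analysis

For $h,d\in\mathcal L$ let

$$
V(h)d:=P_{\mathcal L}\big(W_{(a+h)_M}d_M,\ d_C,\ W_{(a+h)_K}d_K\big).
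$$

This is the Newton operator of [2]. Put $\tau_j:=\eta^j\tau_0$ and $\delta_j:=7\sqrt k\,\tau_j$.

**Algorithm 4.1** (safeguarded dual Newton method).

*Step 0.* Compute $h_c$ as in Proposition 3.2. Set $h^0:=u^0:=\tau_0h_c$ and $j:=0$.

*Step 1.* Set $u^{j+1}:=u^j-\nabla^2f_{\tau_j}(u^j)^{-1}\nabla f_{\tau_j}(u^j)$.

*Step 2.* If $V(h^j)$ is nonsingular, compute $\hat h:=h^j-V(h^j)^{-1}F(h^j)$. Set $h^{j+1}:=\hat h$ if

$$
\|x(\hat h)-x(u^{j+1})\|\le2\delta_{j+1}\quad\text{and}\quad\|F(\hat h)\|\le\|F(u^{j+1})\|.\tag{4.1}
$$

In all other cases set $h^{j+1}:=u^{j+1}$.

*Step 3.* Increase $j$ by one and return to Step 1.

An iteration needs at most four spectral decompositions and two linear systems. Both systems have the form and size of the one in [2]. No condition number has to be known or estimated.

The global result holds for every instance.

**Theorem 4.2.** *Let $\operatorname{rank}X=k$, and let $\Lambda$, $M_a,C_a,K_a\in\mathcal S^n$, and $c_1,c_2>0$ be arbitrary apart from the trivial cases $\Lambda=0$ and $a=0$. Then Algorithm 4.1 is well defined, and for all $j\ge0$,*

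$$
x(h^j)\in\Omega,\qquad\|F(h^j)\|\le\delta_j,\qquad
\|x(h^j)-\bar x\|\le210\sqrt k\,\exp\Big(-\frac j{34\sqrt k}\Big)\|a\| .
$$

*In particular, $\|x(h^j)-\bar x\|\le\varepsilon\|a\|$ whenever $j\ge34\sqrt k\,\ln(210\sqrt k/\varepsilon)$. The sequence $\{h^j\}$ is bounded, and its accumulation points solve the dual problem.*

*Proof.* Propositions 3.1, 3.2, and 2.3(i) give $\nu_{\tau_j}(u^j)\le1/4$ for all $j$. By Proposition 2.3(ii),

$$
\|x(u^j)-\bar x\|\le\delta_j .\tag{4.2}
$$

Since $F(u^j)=P_{\mathcal L}(x(u^j)-\bar x)$, also $\|F(u^j)\|\le\delta_j$. The tests (4.1) then give $\|F(h^j)\|\le\delta_j$ and $\|x(h^j)-\bar x\|\le3\delta_j$. The stated bound follows from (2.3).

By convexity, $\theta(h^j)\le\theta(0)+\delta_j\|h^j\|$. As $\theta$ grows quadratically, $\{h^j\}$ is bounded. Its accumulation points are zeros of $F$, because $\delta_j\to0$. ∎

We say that $\bar x$ is *nondegenerate* if

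$$
d\in\mathcal L,\quad\bar x_Md_M=0,\quad d_C=0,\quad\bar x_Kd_K=0\qquad\Longrightarrow\qquad d=0.\tag{4.3}
$$

For $B\in\mathcal S_+^n$, the lineality space of the tangent cone of $\mathcal S^n_+$ at $B$ has orthogonal complement $\{H\in\mathcal S^n:BH=0\}$. So for nonsingular $\Lambda$, condition (4.3) is exactly the hypothesis of [2, Theorem 4.4]. It is verified in [2, Proposition 4.3] when $\overline M\succ0$ or $\overline K\succ0$. Both are special cases of the next result.

**Proposition 4.3.** *Condition (4.3) holds if the updated pencil is regular. If $\Lambda$ is diagonalizable over $\mathbb C$, it suffices that $\operatorname{rank}\mathcal Q(\lambda)\ge n-1$ for some $\lambda\in\mathbb C$.*

*Proof.* Suppose that $d=\mathcal A^*Y\ne0$ satisfies the equations in (4.3). Put $B:=[\,0\ \ Y_1\,]\in\mathbb R^{k\times k}$. From $d_C=0$, (3.3), and (3.4) we find that $Y_2=0$ and that $BS^T$ is skew-symmetric.

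Let $G\in\mathcal S^{k_0}$ be the leading block of $d_K$. It is the lower right block of $\operatorname{sym}B$. The leading block of $d_M$ is

$$
\alpha\operatorname{sym}(BS^TS^T)=-\alpha S(\operatorname{sym}B)S^T=-\alpha S_0GS_0^T.\tag{4.4}
$$

Hence $G\ne0$, $\ \bar x_MES_0G=0$, and $\bar x_KE_0G=0$.

In the present coordinates the updated pencil is $\mathcal Q(\lambda)=\alpha\lambda^2\bar x_M+\beta\lambda\bar x_C+\bar x_K$. By (3.1),

$$
\mathcal Q(\lambda)E=\big(\alpha\bar x_ME(\lambda I+S)+\beta\bar x_CE\big)(\lambda I-S).
$$

If $\lambda$ is not an eigenvalue of $S$, this and $\mathcal A\bar x=0$ give

$$
\mathcal Q(\lambda)E(\lambda I-S)^{-1}S_0G=\alpha\lambda\bar x_MES_0G-\bar x_KE_0G=0 .
$$

So $\operatorname{rank}\mathcal Q(\lambda)\le n-\operatorname{rank}G$ for these $\lambda$, and by continuity for all $\lambda$. This proves the first assertion.

Now let $\Lambda$ be diagonalizable, and suppose $\operatorname{rank}G=1$. Then $S_0GS_0^T=\pm uu^T$ with $u\ne0$. Let $v\in\mathbb C^k$ be an eigenvector of $S^T$. Skew-symmetry of $BS^T$ gives $v^TBS^TS^Tv=0$, so $u^Tv=0$ by (4.4). These eigenvectors span $\mathbb C^k$, a contradiction. Hence $\operatorname{rank}G\ge2$, which proves the second assertion. ∎

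The value $n-1$ cannot be lowered. Take $n=k=2$, $X=I$, $\Lambda=\operatorname{diag}(1,2)$, $M_a=K_a=-I$, and $C_a=0$. Then $\bar x=0$, and (4.3) fails because $\dim\mathcal L=4>\dim\mathcal S^2$.

To quantify the quadratic phase, let $\bar h$ be a dual solution and put $\rho:=\|a\|+\|\bar h\|$. Define

$$
\sigma:=\min_{d\in\mathcal L,\ \|d\|=1}\Big(\|d_C\|^2+\rho^{-2}\|\bar x_Md_M\|^2+\rho^{-2}\|\bar x_Kd_K\|^2\Big)^{1/2}\in[0,1].
$$

Condition (4.3) says that $\sigma>0$. Let $\gamma$ be the minimum of $\|a\|$ and the moduli of the nonzero eigenvalues of the cone components of $a+\bar h$. Zero eigenvalues are allowed, so $\gamma>0$ always.

**Theorem 4.4.** *In the setting of Theorem 4.2, suppose that the updated pencil is regular, or more generally that (4.3) holds. Then the dual solution $\bar h$ is unique. With*

$$
j_0:=\Big\lceil34\sqrt k\,\ln\frac{7\cdot10^5\sqrt k\,\|a\|}{\sigma^6\gamma}\Big\rceil ,
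$$

*the iterates of Algorithm 4.1 satisfy*

$$
\|h^{j+1}-\bar h\|\le\frac{486}{\sigma^4\gamma}\,\|h^j-\bar h\|^2\quad(j\ge j_0),\qquad
\|h^{j_0+i}-\bar h\|\le2^{-2^i}\|a\|\quad(i\ge0).
$$

*Thus, for $0<\varepsilon\le1/2$, the primal and dual errors are at most $\varepsilon\|a\|$ after $j_0+\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations.*

*Proof.* Let $\|h-\bar h\|\le\sigma\rho/2$. The eigenvalues of the cone components of $a+h$ have modulus at most $3\rho/2$. So (2.1) gives

$$
\omega^0_{ij}\ge\frac4{9\rho^2}\cdot\frac{(\lambda_i^+)^2+(\lambda_j^+)^2}2 .
$$

For $d\in\mathcal L$ it follows that

$$
\langle d,V(h)d\rangle\ge\frac49\Big(\|d_C\|^2+\frac{\|x(h)_Md_M\|^2+\|x(h)_Kd_K\|^2}{\rho^2}\Big)\ge\frac{\sigma^2}9\|d\|^2.\tag{4.5}
$$

The last step uses $\|x(h)-\bar x\|\le\sigma\rho/2$ and the triangle inequality.

Apply Lemma 2.1 to both cone components and use $4\sqrt2\le6$. With (4.5), the Newton point $\hat h:=h-V(h)^{-1}F(h)$ satisfies

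$$
\|\hat h-\bar h\|\le\frac9{\sigma^2}\|F(h)-V(h)(h-\bar h)\|\le\frac{54}{\sigma^2\gamma}\|h-\bar h\|^2.\tag{4.6}
$$

The directional derivative described after (2.1) satisfies $\langle d,F'(h;d)\rangle\ge\langle d,V(h)d\rangle$. For a unit vector $d\in\mathcal L$, the nondecreasing Lipschitz function $t\mapsto\langle d,F(\bar h+td)\rangle$ therefore has slope at least $\sigma^2/9$ on $[0,\sigma\rho/2]$. Hence

$$
\|F(h)\|\ge\frac{\sigma^2}9\min\Big\{\|h-\bar h\|,\ \frac{\sigma\rho}2\Big\}\qquad\text{for all }h\in\mathcal L.\tag{4.7}
$$

In particular, $\bar h$ is unique.

Let $j\ge j_0$ and $e_j:=\|h^j-\bar h\|$. Then $\|F(h^j)\|\le\delta_j\le10^{-4}\sigma^6\gamma<\sigma^3\rho/18$. So (4.7) gives

$$
e_j\le9\sigma^{-2}\|F(h^j)\|\le9\sigma^{-2}\delta_j<\sigma\rho/2.\tag{4.8}
$$

By (4.5) the point $\hat h$ in Step 2 exists, and by (4.6)

$$
\|x(\hat h)-\bar x\|\le\|\hat h-\bar h\|\le\frac{4374\,\delta_j^2}{\sigma^6\gamma}\le\frac{\delta_j}2\le\delta_{j+1}.
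$$

Together with (4.2), this shows that the first test in (4.1) is passed. Whatever the outcome of the second test,

$$\|F(h^{j+1})\|\le\|F(\hat h)\|\le\|\hat h-\bar h\| .$$

Combining (4.8) for the index $j+1$ with (4.6) yields $e_{j+1}\le Le_j^2$, where $L:=486/(\sigma^4\gamma)$.

Finally, $Le_{j_0}\le1/2$ by (4.8), and $1/L\le\|a\|$. So $e_{j_0+i}\le2^{-2^i}\|a\|$. The primal error is at most $e_j$, because $\Pi$ is nonexpansive. ∎

*Remark 4.5.* As in [2], the linear systems may be solved inexactly. In Step 1, an error of local norm at most $1/500$ leaves the decrement below $2/17$ by (S1). This suffices for the proof of Proposition 2.3(i). In Step 2, a residual of norm at most $\|F(h^j)\|^2/(3\|a\|)$ preserves (4.6), since $4\sqrt2+1/3<6$ and $\gamma\le\|a\|$. Both theorems then hold unchanged.

## 5. Computational cost for banded models

The iterations of Algorithm 4.1 still use spectral decompositions of order $n$. In this section we assume $M_a,K_a\succeq0$, as is usual for finite element models, and avoid these decompositions.

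We keep the dual slack matrices in a factored form of rank at most $k$. Factored variables go back to [5], and a low-rank matrix plus a multiple of the identity is used in [3]. Sparse plus low-rank linear algebra for Newton systems appears in [17]. The particular form below has the advantage that the potential remains self-concordant.

For each cone component introduce a matrix $\Gamma\succ0$ of the size of its leading block and a matrix $G$ of the size of its lower off-diagonal block. Put

$$
U:=G\Gamma^{-1},\qquad T:=G\Gamma^{-1}G^T,\qquad
z:=\begin{bmatrix}\Gamma&G^T\\G&T\end{bmatrix}=\begin{bmatrix}I\\U\end{bmatrix}\Gamma\begin{bmatrix}I\\U\end{bmatrix}^T .
$$

Let $J\in\mathcal X$ have identity trailing blocks in its cone components and vanish elsewhere. For $w=(h,\Gamma_M,G_M,\Gamma_K,G_K)$ with $h\in\mathcal L$, define

$$
\xi(w):=a+h+(z_M,0,z_K),\qquad
\tilde f_\tau(w):=\frac{\|\xi(w)+\tau J\|^2}{2\tau^2}-\ln\det\Gamma_M-\ln\det\Gamma_K .
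$$

Let $w^0$ be given by $h=\tau_0h_c$ and, in each cone component, by $G=0$ and $\Gamma=\tau_0\phi_1(H)^{-1}$. Here $H$ is the corresponding leading block of $h_c$.

**Proposition 5.1.** *If $M_a,K_a\succeq0$, then $(\tilde f_\tau,\xi)$ is admissible for $\bar x$, and $\tilde f_{\tau_0}$ has decrement at most $1/4$ at $w^0$.*

*Proof.* Primes denote derivatives along a line with direction $d$, and sums run over the two cone components. With $N:=G'-U\Gamma'$, differentiation gives

$$
T'=G'U^T+UG'^T-U\Gamma'U^T,\qquad T''=2N\Gamma^{-1}N^T,\qquad T'''=-6N\Gamma^{-1}\Gamma'\Gamma^{-1}N^T .
$$

In particular, $\operatorname{rank}T'\le2k$ and $T''\succeq0$.

Let $A_4\succeq0$ be the trailing block of a cone component of $a$. The corresponding block of $\xi+\tau J$ is $B:=A_4+T+\tau I\succeq\tau I$. Define $p,q,r\ge0$ by

$$
p:=\|\xi'\|/\tau,\qquad q^2:=\tau^{-2}\sum\langle B,T''\rangle,\qquad r^2:=\sum\|\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}\|^2 .
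$$

Then $\tilde f_\tau''=p^2+q^2+r^2$. This is nonincreasing in $\tau$, and it vanishes only if $\Gamma'$, $G'$, and $h'$ all vanish. Also $\tilde f_\tau\to+\infty$ at the boundary of its domain.

We have $|\langle T',T''\rangle|\le\|T'\|\operatorname{tr}T''\le p\langle B,T''\rangle$ and $\pm T'''\preceq3rT''$. Hence

$$
|\tilde f_\tau'''|\le\tau^{-2}\sum\big(3|\langle T',T''\rangle|+|\langle B,T'''\rangle|\big)+2r^3\le3(p+r)q^2+2r^3 .
$$

If $p^2+q^2+r^2=1$, the right side equals $3(p+r)-(p+r)^3-2p^3$, which is at most $2$. This proves (A1).

Condition (A3) holds because $\|\xi'\|=\tau p$. For (A2), the rank bound on $T'$ gives

$$
|\partial_\tau(\tau^2\tilde f_\tau')|=\Big|\sum\operatorname{tr}T'-2\tau\sum\operatorname{tr}(\Gamma^{-1}\Gamma')\Big|
\le2\sqrt k\,\tau p+2\sqrt{2k}\,\tau r\le\sqrt{12k}\,\tau\|d\|_{w,\tau}.
$$

At a critical point put $x:=\xi+\tau J$. Stationarity in $h$ gives $x\in\mathcal L^\perp$. Stationarity in $G$ and $\Gamma$ says that each cone component of $x$ equals

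$$
[\,-U\ \ I\,]^TB\,[\,-U\ \ I\,]+\operatorname{diag}(\tau^2\Gamma^{-1},0).
$$

So $x\in\Omega$, and its inner product with $(z_M,0,z_K)$ is $(k+k_0)\tau^2$. Now (3.6) with $a'=a+\tau J$ proves (A4).

For the last assertion, first replace $a$ by $0$ while keeping $\tau=\tau_0$. The function is then invariant under a simultaneous sign change of $G_M$, $G_K$, and the $\mathcal L_2$ part of $h$. Its first derivatives in these variables vanish at $w^0$, as do the mixed second derivatives with the other variables. The decrement can therefore be computed with these variables fixed at zero.

The remaining function of $(h,\Gamma_M,\Gamma_K)$ has partial minimum $g(h/\tau_0)+\text{const}$ over $(\Gamma_M,\Gamma_K)$. For $h=\tau_0h_c$ this minimum is attained at the values chosen in $w^0$. The Hessian of the partial minimum is the Schur complement, so the decrement at $w^0$ equals that of $g$ at $h_c$. It is at most $1/9$.

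Restoring $a$ adds a function with second derivative $\tau_0^{-2}\sum\langle A_4,T''\rangle\ge0$. Its first derivative $\tau_0^{-2}\langle a,\xi'\rangle$ has modulus at most $p/10$. The decrement is therefore at most $1/9+1/10<1/4$. ∎

In the operation counts below, a spectral decomposition of order $k$ is charged $O(k^3)$ operations. Such decompositions occur only in the initialization.

**Theorem 5.2.** *In the setting of Theorem 4.2, let $M_a,K_a\succeq0$, and let $M_a,C_a,K_a$ have half bandwidth at most $b$. Obtain $w^{j+1}$ from $w^j$ by a full Newton step for $\tilde f_{\tau_j}$. Then $\|\xi(w^j)-\bar x\|\le\delta_j$ for all $j$. For $0<\varepsilon<1$, a triple within distance $\varepsilon\|a\|$ of the solution of (1.1), in the weighted norm, is found in*

$$
O\big(n\,k^{7/2}(b+k)^2\log(2k/\varepsilon)+k^{13/2}\log(2k\chi)\big)
$$

*operations. It is returned as $(M_a,C_a,K_a)$ plus factored corrections of ranks at most $3k$, $2k$, and $3k$.*

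*Proof.* The error bound follows from Propositions 5.1 and 2.3, so $O(\sqrt k\log(2k/\varepsilon))$ steps suffice. Each Newton step of the initialization has at most $k^2$ unknowns and costs $O(k^6)$.

The matrix $Q-I$ has rank at most $k$ and is available in factored form. So the changes of coordinates and the evaluation of $\|a\|$ cost $O(nk(b+k))$. Each $A_4$ is the sum of a banded matrix $D\succeq0$ and a factored symmetric matrix of rank at most $2k$. Here $D$ is the trailing principal submatrix of $\sqrt{c_1}M_a$ or of $K_a$.

It remains to show that one Newton step costs $O(nk^3(b+k)^2)$. Call $\Gamma_M$, $\Gamma_K$, and the $\mathcal L_1$ part of $h$ the *short* variables. There are $O(k^2)$ of them. Collect the increments of the other variables $Y_2,G_M,G_K$ in a matrix $\Xi$ with $n-k$ rows and at most $3k$ columns. When the short variables are fixed,

$$
\tfrac12\tau^2\tilde f_\tau''=\|\xi_2'\|^2+\sum\Big(\|G'U^T\|^2+\operatorname{tr}\big((U^TG')^2\big)+\operatorname{tr}\big(\Gamma^{-1}G'^TBG'\big)\Big),\tag{5.1}
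$$

where $\xi_2$ denotes the three lower off-diagonal blocks of $\xi$.

In (5.1), delete the terms $\operatorname{tr}((U^TG')^2)$ and replace $B$ by $D+\tau I$. The resulting form in $\Xi$ is positive definite. Indeed, its terms are nonnegative, and if it vanishes then $G_M'=0$, $G_K'=0$, and $Y_2'=0$ by (3.4). It couples rows of $\Xi$ only through $D$. With the entries ordered by rows, its matrix has order at most $3nk$ and half bandwidth at most $3k(b+1)$. Its Cholesky factorization costs $O(nk^3(b+1)^2)$.

The difference between this form and (5.1) depends only on the products of $\Xi^T$ with $O(k)$ known vectors. These are the columns of $U_M$, of $U_K$, and of the factors of the matrices $A_4-D$. The difference therefore has rank $O(k^2)$.

The gradient and each of the $O(k^2)$ Hessian columns belonging to short variables cost $O(nk(b+k)+k^4)$, since $B$ is only applied to matrices with at most $k$ columns. We now apply the Sherman–Morrison–Woodbury formula and take the Schur complement onto the short variables. This needs $O(k^2)$ banded solves, costing $O(nk^4(b+1))$ in total, and $O(nk^5+k^6)$ further operations. As $k\le n$, the sum of all these costs is $O(nk^3(b+k)^2)$.

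Finally, each correction is a matrix with zero trailing block, hence of rank at most $2k$. For mass and stiffness, a term $T$ of rank at most $k$ is added. ∎

The triple returned by this variant satisfies the constraints of (1.1), including semidefiniteness, only up to its distance from the solution. No quadratic rate is claimed for it.

## 6. Conclusions

With a path-following safeguard and an initialization of order $k$, the dual Newton method for the IQEP has an iteration bound that depends only on the number of measured eigenpairs and on the accuracy. It converges quadratically whenever the updated pencil is regular, from an index that depends logarithmically on the instance through $\sigma$ and $\gamma/\|a\|$. For banded models with positive semidefinite mass and stiffness, a variant solves the problem in time linear in $n$.

The constants above have not been optimized, and no numerical experiments are reported. It remains open whether long steps admit the same bound, and whether the bound survives when a sparsity pattern is imposed on the updated matrices, in which case (3.5) is lost.

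## Appendix A. Proof of Proposition 3.2

We use the auxiliary path technique of [11, section 5.3]. In the first part of the proof all triples consist of leading blocks, and local norms refer to $g$ on $\mathcal L_1$.

Let $e:=(I,0,I)$, viewed as a linear functional on $\mathcal L_1$, and put $g_t:=g-t\langle e,\cdot\rangle$. Since $\phi_1(0)=1$, the point $0$ minimizes $g_1$. Starting from $(h,t)=(0,1)$, repeat the following while $t>0$:

- replace $t$ by $\max\{0,\ t-1/(8\|e\|_h^*)\}$, with $1/0:=\infty$;
- take one full Newton step for $g_t$.

Since $1/9+1/8<1/4$, (S2) shows that the decrement of $g_t$ is at most $1/9$ after every pass. The final point is $h_c$.

To count the passes, let $h_t$ minimize $g_t$. Put $x:=\Pi_1(h_t)$ and $z:=x-h_t=(x_M^{-1},0,x_K^{-1})$. Let $\kappa:=k+k_0\le2k$. We have $\langle x,d\rangle=t\langle e,d\rangle$ for all $d\in\mathcal L_1$. Taking $d=h_t$ gives

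$$\|x\|^2-\kappa=t\langle e,x-z\rangle\le\sqrt\kappa\,\|x\| ,$$

so $\|x\|^2\le3\kappa$. Also $\langle\hat x,z\rangle=\langle\hat x,x\rangle$, because $\hat x\perp\mathcal L_1$. Therefore $\|z\|\le\langle e,z\rangle\le\chi\|x\|$.

Apply (3.7) with $\tau=1$ at $h_t$, where $\omega_{ii}=m_i/s_i\ge s_i^{-2}$. The Cauchy–Schwarz inequality gives

$$
t\|e\|^*_{h_t}\le\Big(\|x_C\|^2+\sum m_is_i\Big)^{1/2}=(\|x\|^2+\kappa)^{1/2}\le\sqrt{8k},
$$

$$
\|e\|^*_{h_t}\le\Big(\sum s_i^2\Big)^{1/2}\le\|x\|+\|z\|\le2\chi\sqrt{6k}.
$$

By (S2) and (S1), the dual norm at the current point $h$ exceeds that at $h_t$ by a factor of at most $8/7$. Thus $t\|e\|_h^*\le4\sqrt k$ and $\|e\|_h^*\le6\chi\sqrt k$.

Each pass therefore multiplies $t$ by at most $1-1/(32\sqrt k)$. A pass that starts with $t\le1/(48\chi\sqrt k)$ is the last one. So there are at most $2+32\sqrt k\,\ln(48\chi\sqrt k)$ passes.

Now return to full-size matrices. On $\mathcal L_1$, the functions $\Phi$ and $g$ differ by a constant. Conjugation by $\operatorname{diag}(I,-I)$ shows that $\Phi$, restricted to $\mathcal L$, is invariant under a sign change of the $\mathcal L_2$ part. At $h_c$ its gradient in $\mathcal L_2$ and its mixed second derivatives therefore vanish. Hence its decrement on $\mathcal L$ is also at most $1/9$.

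For the last step, local norms refer to $\Phi$ on $\mathcal X$. Since $\nabla^2\Phi\preceq I$, the shift $a/\tau_0$ has local norm at most $1/10$. By (S1), this shift changes the gradient by at most $1/9$ in the dual norm at $h_c$. For $d\in\mathcal L$ we obtain

$$
|\langle\nabla\Phi(h_c+a/\tau_0),d\rangle|\le\tfrac29\|d\|_{h_c}\le\tfrac{20}{81}\|d\|_{h_c+a/\tau_0}.
$$

The decrement is invariant under scaling of the variable, so $\nu_{\tau_0}(\tau_0h_c)\le20/81<1/4$. ∎

## References

[1] Z.-J. Bai, M.-X. Chen, and X.-M. Yuan, *Applications of the alternating direction method of multipliers to the semidefinite inverse quadratic eigenvalue problem with a partial eigenstructure*, Inverse Problems, 29 (2013), 075011.

[2] Z.-J. Bai, D. Chu, and D. Sun, *A dual optimization approach to inverse quadratic eigenvalue problems with partial eigenstructure*, SIAM J. Sci. Comput., 29 (2007), pp. 2531–2561.

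[3] S. Bellavia, J. Gondzio, and M. Porcelli, *A relaxed interior point method for low-rank semidefinite programming problems with applications to matrix completion*, arXiv:1909.06099, 2019.

[4] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[5] S. Burer and R. D. C. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Math. Program., 95 (2003), pp. 329–357.

[6] X. Chen and P. Tseng, *Non-interior continuation methods for solving semidefinite complementarity problems*, Math. Program., 95 (2003), pp. 431–474.

[7] M. T. Chu, Y.-C. Kuo, and W.-W. Lin, *On inverse quadratic eigenvalue problems with partially prescribed eigenstructure*, SIAM J. Matrix Anal. Appl., 25 (2004), pp. 995–1020.

[8] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376, 2026.

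[9] F. Feng, C. Ding, and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814, 2024.

[10] M. M. Lin, B. Dong, and M. T. Chu, *Semi-definite programming techniques for structured quadratic inverse eigenvalue problems*, Numer. Algorithms, 53 (2010), pp. 419–437.

[11] Yu. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, Cham, 2018.

[12] Yu. Nesterov, *Asymmetric long-step primal-dual interior-point methods with dual centering*, arXiv:2503.10155, 2025.

[13] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[14] H. Qi and D. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 360–385.

[15] Z. Song and R. Zhang, *A matrix Lee–Sidford barrier and faster semidefinite programming*, arXiv:2611.30757, 2026.

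[16] D. Sun and J. Sun, *Semismooth matrix-valued functions*, Math. Oper. Res., 27 (2002), pp. 150–169.

[17] R. Y. Zhang and J. Lavaei, *Modified interior-point method for large-and-sparse low-rank semidefinite programs*, arXiv:1703.10973, 2017.
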